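# SEED: Score-Evaluation Embeddings for Anomaly Diagnosis

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-agnostic diagnosis method such as BREAD receives an anomalous observation, a normal reference point and permission to evaluate the anomaly score. We ask how many evaluations it needs to diagnose as well as a method that can see inside the detector. We answer this, up to one logarithm, for $T^2$-type scores, that is, unknown positive definite quadratic forms in $d$ features. After $O(\epsilon^{-2}kd\log d)$ adaptive evaluations, and $2d$ more per alarm, the contribution of every set of at most $k$ features is known to relative error $\epsilon$. The bound does not depend on the correlations or on the condition number. With $O(kd\log d)$ evaluations, a $k$-feature mean shift is identified under the margin condition of white-box best subset selection. Conversely, finding a good set of $k$ features takes order $kd$ evaluations in the worst case. Methods that fix their samples in advance, including BREAD, LIME and KernelSHAP, need order $d^2$ already for $k=2$. The main tool is a Johnson–Lindenstrauss lemma for an unknown Euclidean norm: any $N$ vectors can be embedded using $O(\epsilon^{-2}d\log N)$ evaluations of the norm, which is optimal over a wide range of parameters.

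## 1 Introduction

When a control chart signals, an operator needs to know which features are responsible. For Hotelling's $T^2$ chart, classical statistical process monitoring (SPM) measures how much of the statistic disappears when a set of features is corrected (Mason et al., 1995; Alcala and Qin, 2009). This calculation uses the matrix inside the chart.

Model-agnostic methods use only evaluations of the score. LIME (Ribeiro et al., 2016) fits a linear surrogate near the anomaly. BREAD (Qiu et al., 2026) adds a second cloud of samples near a normal reference point, and measures its cost by the number of samples. It is tested on $T^2$ charts built from neural networks. Its guarantee is that, for large shifts, relevance concentrates on the coordinates in which the anomaly differs from the reference.

Those coordinates need not be the faulty ones. Consider $d$ machines that normally follow a common load, with reference $0$, score and observation
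$$
f(z)=z_1^2+99\sum_{i=2}^d(z_i-z_1)^2,\qquad x=\delta(1,\dots,1,0).
$$
The last machine has failed to follow the others, and correcting it alone removes 99% of the score. In the large-shift regime analysed for BREAD, only samples at the two centres retain weight. A ridge fit through two points has slope parallel to their difference, so the last machine is ranked last.

A better diagnosis has to learn how the features interact in the score. Learning all interactions takes $d(d+1)/2$ evaluations, and even the contributions of pairs depend on all of them. This suggests that white-box quality is incompatible with a scalable sample budget.

We show that the two are compatible if the synthetic cloud is allowed to adapt to the score. Our procedure, Score-Evaluation Embeddings for Diagnosis (SEED), grows the cloud by random walks from the reference point and learns the directions in which to walk. The contributions are as follows.

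- We embed an unknown Euclidean norm on any union of low-dimensional subspaces, with no dependence on conditioning. This gives all contributions of at most $k$ features from $O(\epsilon^{-2}kd\log d)$ evaluations.
- We recover a sparse mean shift exactly under the white-box margin condition, up to its constant.
- We prove lower bounds of order $kd$ for every method and of order $d^2$ for non-adaptive methods. No choice of kernel or surrogate avoids the second bound.

Section 2 discusses earlier work. Section 3 gives the model, the procedure and the theorems, and Section 4 concludes. The appendices contain the pseudocode and all proofs.

## 2 Related Work

Diagnosis with a known covariance matrix is well developed. It includes $T^2$ decompositions (Mason et al., 1995), reconstruction-based contributions (Alcala and Qin, 2009) and variable selection charts (Wang and Jiang, 2009). Shen et al. (2013) and Guo et al. (2020) show that best subset selection succeeds under a nearly necessary margin condition that involves no restricted eigenvalues. For black-box explanations, Karakaya and Ercetin (2026) study the number of masked evaluations needed to recover a sparse linear surrogate. They treat curvature as noise, whereas here the curvature determines the diagnosis.

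Evaluating a quadratic score is equivalent, up to a factor of two, to making vector-matrix-vector queries (Rashtchian et al., 2020). Amsel et al. (2025) use such queries to approximate matrices in Frobenius norm, which does not give relative error in directions of small score. Relative-error sketches of quadratic forms (Johnson and Lindenstrauss, 1984; Andoni et al., 2016) are built from the matrix or a factor of it. We know of no earlier evaluation bound below order $d^2$ that covers all positive definite forms, even on 2-sparse vectors.

Our proofs borrow several ideas. Gaussian Gibbs samplers were analysed through products of projections by Amit and Grenander (1991), and the potential in Lemma B.1 is of the kind used for coordinate descent (Nesterov, 2012). The leave-one-out leverage argument is due to Cohen et al. (2015). The reweighting follows Clarkson (1995) and Freund and Schapire (1997), and the refinement in Appendix C is an iterative Hessian sketch (Pilanci and Wainwright, 2016). Lower bounds by conditioning on affine slices appear in Dorn et al. (2026) for quadratic minimisation, and in Krieg et al. (2026) for uniform inputs on convex bodies. The new ingredients are a test that reweights exponentially many directions without evaluating them, and a determinant argument that removes the condition number.

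## 3 Proposed Method

### 3.1 Problem Description

Let $d\ge2$. Move the reference point to the origin and let $x$ be the anomalous observation. The score is
$$
f(z)=z^\top\Omega z,\qquad \Omega\succ0\text{ unknown}.
$$
This covers Hotelling's statistic, and $T^2$ statistics of forecast residuals once the forecast is fixed. A method may obtain the exact value of $f$ at any point, and we count only these evaluations. It is *non-adaptive* if it chooses all points, possibly at random and depending on $x$, before seeing any value.

Write $\langle u,v\rangle=u^\top\Omega v$ and $\|v\|^2=f(v)$, and let $|v|$ be the ordinary Euclidean norm. Since $4\langle u,v\rangle=f(u+v)-f(u-v)$, an inner product costs two evaluations and a vector $\Omega z$ costs $2d$.

Let $\mathbb R^S$ be the space of vectors supported on $S\subseteq\{1,\dots,d\}$. The *contribution* of $S$ is
$$
R(S)=f(x)-\min_{\theta\in\mathbb R^S}f(x-\theta)=(\Omega x)_S^\top\,\Omega_{SS}^{-1}\,(\Omega x)_S.\tag{1}
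$$
It therefore suffices to approximate $f$ on all the spaces $\mathbb R^S$ with $|S|=k$. We treat an arbitrary given list of nonzero subspaces $E_1,\dots,E_N$ of dimension at most $k\le d$.

### 3.2 Framework

A *design* is a finitely supported distribution $\pi$ on vectors with $\|u\|=1$ whose support spans $\mathbb R^d$. Put
$$
G_\pi=\mathbb E_{u\sim\pi}\,uu^\top,\qquad p_\pi(v)=v^\top G_\pi^{-1}v.
$$
Computing $p_\pi$ needs no further evaluations. The *walk* with design $\pi$ starts at $z_0=0$ and moves by
$$
z_t=z_{t-1}+\bigl(\xi_t-\langle u_t,z_{t-1}\rangle\bigr)u_t,\tag{2}
$$
where all $u_t\sim\pi$ and $\xi_t\sim\mathcal N(0,1)$ are independent. Each step costs two evaluations.

The stationary law of (2) is $\mathcal N(0,\Omega^{-1})$. For a stationary sample $z$, the vector $y=\Omega z$ satisfies $\mathbb E(y^\top v)^2=f(v)$ for every $v$. Reaching stationarity can take arbitrarily long. We seek a design under which the projections $\langle z_t,v\rangle$ with $v\in\bigcup_jE_j$ decorrelate in $O(d)$ steps.

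The basic operation is a *probe* of a distribution $\mu$ on nonzero vectors. Draw $24d$ vectors from $\mu$, append the $d$ coordinate vectors, and normalise them all in $\|\cdot\|$. Let $\pi$ be uniform on this list. Walk for $600d$ steps to a point $z$, and return $\pi$ and $y=\Omega z$. This costs $O(d)$ evaluations. The probe *detects* $v$ if
$$
a\,(y^\top v)^2\ge p_\pi(v),\qquad a=5000d.\tag{3}
$$
This test is free for every $v$. It usually succeeds for $v\sim\mu$, and it rarely succeeds when $p_\pi(v)$ is much larger than $a\|v\|^2$.

SEED has three stages. The first repeatedly probes poorly explored subspaces until $f$ is known on each within a polynomial factor. This allows the subspaces to be discretised. The second probes poorly detected vectors of the discretisation and averages the resulting designs. The third walks with the averaged design and records the vectors $\Omega z_t$ as the rows of a matrix $\Phi$. Appendix A gives the details.

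### 3.3 Analytical Properties

All implied constants are absolute, and $\epsilon,\eta\in(0,1/2]$.

**Theorem 3.1 (Embedding).** *For every $\Omega\succ0$, SEED makes*
$$
O\bigl(dk\log d+d\,\epsilon^{-2}(k+\log(N/\eta))\bigr)
$$
*evaluations and returns a matrix $\Phi$ with $O(\epsilon^{-2}(k+\log(N/\eta)))$ rows. With probability at least $1-\eta$,*
$$
(1-\epsilon)f(v)\le|\Phi v|^2\le(1+\epsilon)f(v)\qquad\text{for all }v\in E_1\cup\dots\cup E_N.
$$

For $N\ge d$ single vectors, this is the usual Johnson–Lindenstrauss dimension, at a constant number of evaluations per entry of $\Phi$. If $N<d$, one works in the span of the vectors.

Now take the $\binom dk$ coordinate subspaces and put $\hat\Omega=\Phi^\top\Phi$. Let $\hat R(S)$ be the last expression in (1) with $\Omega_{SS}$ replaced by $\hat\Omega_{SS}$. Since inversion reverses the semidefinite order, we obtain the following.

**Corollary 3.2 (All contributions).** *After $O(d\epsilon^{-2}(k\log d+\log(1/\eta)))$ evaluations, with probability at least $1-\eta$,*
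$$
(1-\epsilon)\hat R(S)\le R(S)\le(1+\epsilon)\hat R(S)\qquad\text{for all }x\text{ and all }|S|\le k.
$$
*Each observation $x$ costs $2d$ further evaluations.*

We next consider a mean shift in the presence of in-control noise. Distances are measured in $\|\cdot\|$.

**Theorem 3.3 (Faithfulness).** *Let $x=\theta+w$, where $w\sim\mathcal N(0,\Omega^{-1})$ and $\theta$ has support $\mathcal K$ of known size $k$. Suppose that*
$$
\operatorname{dist}(\theta,\mathbb R^S)^2\ge500\,|\mathcal K\setminus S|\log(12d/\eta)\qquad\text{for all }|S|\le k.\tag{4}
$$
*Then $O(kd\log d+d\log(1/\eta))$ evaluations suffice to return exactly $\mathcal K$ with probability at least $1-\eta$.*

Up to its constant, (4) is the identifiability margin condition of Guo et al. (2020, Theorem 2.1), whose estimator has full access to $\Omega$.

For the lower bounds, fix any $\gamma\in(0,1/4]$. Call an instance $(\Omega,x)$ *$k$-explainable* if $R(S)\ge(1-\gamma)f(x)$ for some $|S|\le k$. A method *succeeds* if the set it returns has $R(S)\ge\gamma f(x)$. For example, some $k$ features explain 99% of the score and we ask only for 1%. By Corollary 3.2 with $\epsilon=1/2$, a successful set of $k$ features can be found with probability $2/3$ from $O(kd\log d)$ evaluations.

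**Theorem 3.4 (Cost of any diagnosis).** *Let $8k<d$. Suppose a randomised adaptive method makes at most $q$ evaluations, returns at most $k$ features, and succeeds with probability at least $2/3$ on every $k$-explainable instance. Then*
$$
q\ge(k+1)(d-8k)/12.
$$

For $k=1$, formula (1) gives all contributions from $3d$ non-adaptive evaluations. For $k=2$, non-adaptive sampling is no better in the worst case than testing pairs one at a time.

**Theorem 3.5 (Cost of non-adaptive diagnosis).** *Suppose a randomised non-adaptive method makes at most $q$ evaluations and returns at most $s$ features, where $2\le s<d/2$. The infimum of its success probability over 2-explainable instances is at most*
$$
\Bigl(q+\tbinom s2\Bigr)\Big/\tbinom{\lfloor d/2\rfloor}2 .
$$

Thus order $d^2$ evaluations are needed even if a quarter of all features may be reported. Finally, the embedding bound for finite sets is optimal in all three parameters.

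**Theorem 3.6 (Optimality of the embedding).** *There is $c>0$ with the following property. Let $d\ge1/c$, $\epsilon\le c$, $N\ge d^7$ and $\epsilon^{-2}\log N\le d$. For some set of at most $N$ vectors, estimating $f$ on all of them to relative error $\epsilon$, with probability $2/3$, requires $c\,d\epsilon^{-2}\log N$ evaluations.*

## 4 Conclusion and Limitation

For quadratic scores and $k\le d/10$, finding a good set of $k$ features costs between order $kd$ and order $kd\log d$ evaluations. One reference point is enough to reach this rate, provided that the samples adapt to the score.

Several limitations remain. First, the logarithmic gap is open. Second, the results concern exact evaluations of quadratic scores, and the instances in Theorems 3.4 and 3.5 are deliberately ill-conditioned. Third, SEED enumerates $d^{O(k)}$ candidates, as exhaustive subset selection does, and its constants are far too large for direct use. We make no empirical claim. Finally, the model excludes additional data. Given a supply of observations distributed exactly as $\mathcal N(0,\Omega^{-1})$, the ordinary Gaussian embedding would be available.

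# Supplementary Material

## A Pseudocode

A *round* acts on a finite set of items. Item $j$ has a proposal distribution $\mu_j$ and a count $c_j$ of rewards, initially zero. The round probes the mixture $\sum_j\omega_j\mu_j$, where $\omega_j\propto2^{-c_j}$, and then rewards some of the items.

For a sufficiently large absolute constant $C$, set
$$
n_1=\lceil C(k\log d+\log(N/\eta))\rceil,\qquad \tau=\frac1{32a},\qquad \Lambda=8dn_1,\qquad b=30000a.
$$

**Stage 1 (coarse metric).**

1. Draw $k$ independent copies of $z=d^{-1/2}\sum_i\xi_ie_i/\|e_i\|$, with standard normal $\xi_i$. Let $H$ be the sum of the matrices $(\Omega z)(\Omega z)^\top$. Almost surely $H$ is positive definite on every $E_j$.
2. Run $n_1$ rounds with items $E_1,\dots,E_N$. The proposal $\mu_j$ is the standard Gaussian on $E_j$ for the current inner product $u^\top Hv$. After the probe returns $(\pi,y)$, reward $E_j$ if
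$$
16a\max_{v\in E_j\setminus0}\frac{(y^\top v)^2}{v^\top Hv}\ \ge\ \max_{v\in E_j\setminus0}\frac{p_\pi(v)}{v^\top Hv}.\tag{5}
$$
At the end of the round, replace $H$ by $H+yy^\top$.

**Stage 2 (design).**

3. In the norm given by $H$, take a minimal $\frac12\sqrt{\tau/\Lambda}$-net of the unit sphere of each $E_j$. Let $V$ be the union of these nets.
4. Run $n_2=\lceil10\log(8|V|/\eta)\rceil$ rounds with items $v\in V$. The proposal of $v$ is the point mass at $v$, and $v$ is rewarded when it is detected.
5. Let $\bar\pi$ be the average of these $n_2$ designs. Choose a design $\pi'$ on its support such that $p_{\pi'}(u)\le d$ throughout that support. Such a design exists for every finite spanning set (Kiefer and Wolfowitz, 1960). Put $\pi^*=(\bar\pi+\pi')/2$.

**Stage 3 (embedding).**

6. Put $\ell=\lceil20/\epsilon\rceil$ and $m=\lceil16\epsilon^{-1}\log(4N9^k/\eta)\rceil$. Run $m$ independent walks with design $\pi^*$. From each, record $(m\ell)^{-1/2}\Omega z_{sb}$ for $s=1,\dots,\ell$. These vectors are the rows of $\Phi$.

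## B Embedding Proof

### B.1 Notation and Setup

If $\|u\|=1$, then $uu^\top\preceq\Omega^{-1}$. Hence every design has $G_\pi\preceq\Omega^{-1}$, and
$$
p_\pi(v)\ge\|v\|^2.\tag{6}
$$
We also use the elementary equivalence
$$
p_\pi(v)\le c\iff vv^\top\preceq c\,G_\pi.\tag{7}
$$
The unit sphere of a $k$-dimensional Euclidean space has a $\zeta$-net of size at most $(1+2/\zeta)^k$. The norm of a symmetric operator is at most twice the largest absolute value of its quadratic form on a $1/4$-net (Vershynin, 2018, Chapter 4).

### B.2 Preliminary Bounds

For the walk (2), let $\Pi_tv=v-\langle u_t,v\rangle u_t$ and $r_t(v)=\mathbb E\|\Pi_1\cdots\Pi_tv\|^2$.

**Lemma B.1 (Walk bounds).** *Given the directions, $(z_t)$ is a centred Gaussian process with $\operatorname{Cov}(z_t)\preceq\Omega^{-1}$. Under the same conditioning, for $s<t$,*
$$
\operatorname{Var}\langle z_t,v\rangle=\|v\|^2-\|\Pi_1\cdots\Pi_tv\|^2,\qquad
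\bigl|\operatorname{Cov}(\langle z_s,v\rangle,\langle z_t,v\rangle)\bigr|\le\|v\|\,\|\Pi_{s+1}\cdots\Pi_tv\|.
$$
*Moreover, $r_t(v)$ is non-increasing in $t$. If $p_\pi(u)\le\beta$ on the support of $\pi$, then*
$$
\sum_{t\ge0}r_t(v)\le\tfrac12\bigl(p_\pi(v)+\beta\|v\|^2\bigr).\tag{8}
$$

*Proof.* Use coordinates in which $\Omega=I$. Then $\Pi_t$ is an orthogonal projection and $z_t=\Pi_tz_{t-1}+\xi_tu_t$. The conditional covariance $C_t$ satisfies $C_0=0$ and $I-C_t=\Pi_t(I-C_{t-1})\Pi_t$. This gives $0\preceq C_t\preceq I$ and the variance formula. The cross-covariance equals $\langle C_sv,\Pi_{s+1}\cdots\Pi_tv\rangle$, which gives its bound.

The directions are independent and identically distributed, so $r_t(v)=\mathbb E\|\Pi_t\cdots\Pi_1v\|^2$. This is non-increasing. For $v'=v-\langle u,v\rangle u$ with $u\sim\pi$, the identity $\mathbb E\,G_\pi^{-1}uu^\top=I$ gives
$$
\mathbb E\,p_\pi(v')=p_\pi(v)-2\|v\|^2+\mathbb E\bigl[\langle u,v\rangle^2p_\pi(u)\bigr],\qquad
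\mathbb E\|v'\|^2=\|v\|^2-\mathbb E\langle u,v\rangle^2.
$$
Thus the nonnegative quantity $p_\pi(v)+\beta\|v\|^2$ falls in expectation by at least $2\|v\|^2$ at each step. Summing proves (8). ∎

**Lemma B.2 (Detection bounds).**

(i) *A probe of $\mu$ detects an independent $v\sim\mu$ with probability at least $3/4$.*

(ii) *Given its design $\pi$, a probe detects a fixed $v\ne0$ with probability at most $a\|v\|^2/p_\pi(v)$.*

*Proof.* Part (ii) is Markov's inequality, since $\mathbb E[(y^\top v)^2\mid\pi]\le\|v\|^2$.

For (i), normalise so that $\|v\|=1$. Let $Q=\sum uu^\top$ over the $25d$ listed vectors, and put $h=v^\top Q^{-1}v$. The numbers $u^\top(Q+vv^\top)^{-1}u$, taken over the list together with $v$, sum to $d$. The $24d+1$ draws from $\mu$ are exchangeable, so
$$
\mathbb E\frac h{1+h}=\mathbb E\,v^\top(Q+vv^\top)^{-1}v\le\frac1{24}.
$$
Hence $h\le1$ except with probability $1/12$.

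In that case $p_\pi(v)\le25d$. Also $p_\pi(u)\le25d$ on the list. By (8) and monotonicity, $r_{600d}(v)\le1/24$. The conditional variance of $y^\top v$ is therefore at least $1/2$, except with probability $1/12$. A centred Gaussian with such a variance has absolute value below $1/14$ with probability at most $1/(7\sqrt\pi)<1/12$, where $\pi$ here is the circle constant. Outside these three events, $a(y^\top v)^2\ge a/196\ge25d\ge p_\pi(v)$. ∎

**Lemma B.3 (Reward bounds).** *Suppose there are $J$ items and, in each of $n$ rounds, the total weight of the rewarded items has conditional expectation at least $1/2$. With probability at least $1-J(0.9)^n$, every item receives at least $n/4$ rewards.*

*Proof.* In each round, $\sum_j2^{-c_j}$ is multiplied in conditional expectation by at most $3/4$. If some final count is below $n/4$, this sum exceeds $2^{-n/4}$. By Markov's inequality, that has probability at most $J(2^{1/4}\cdot3/4)^n\le J(0.9)^n$. ∎

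### B.3 Bounding the Coarse Metric

Since $\Lambda/\tau=O(d^2n_1)$, $k\le d$ and $k\log n_1\le k\log(100k)+n_1/100$, a large enough $C$ ensures
$$
n_1/4>k\log_2(1+\Lambda/\tau).\tag{9}
$$

**Lemma B.4 (Coarse metric).** *With probability at least $1-\eta/4$, Stage 1 ends with*
$$
\tau\|v\|^2\le v^\top Hv\le\Lambda\|v\|^2\qquad\text{for all }v\in\textstyle\bigcup_jE_j.\tag{10}
$$

*Proof.* We first bound $H$ from above. It is built from $n_1+k\le2n_1$ vectors $z$. Given the past, each is a mixture of centred Gaussians with covariance at most $\Omega^{-1}$, so $\mathbb E\,e^{\|z\|^2/4}\le2^{d/2}$. Thus $\sum\|z\|^2\le\Lambda$, except with probability $2^{dn_1}e^{-2dn_1}\le e^{-n_1}$. Cauchy–Schwarz gives the upper bound in (10).

Next we count rewards. Fix the outcome of a probe, and suppose $E_j$ is not rewarded. Let $M_1$ and $M_2$ be the left and right maxima in (5), so that $16aM_1<M_2$. For $v\sim\mu_j$, there are standard normal variables $g_1,g_2$, possibly dependent, with
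$$
(y^\top v)^2=M_1g_1^2,\qquad p_\pi(v)\ge M_2g_2^2.
$$
Detection forces $|g_1|\ge4|g_2|$. This has probability at most $\Pr(|g_1|\ge2)+\Pr(|g_2|\le1/2)<1/2$.

If $\alpha$ is the expected rewarded weight, Lemma B.2(i) now gives $3/4\le\alpha+(1-\alpha)/2$. Hence $\alpha\ge1/2$. By Lemma B.3, every subspace receives at least $n_1/4$ rewards, except with probability $N(0.9)^{n_1}$.

Assume that both good events hold, and fix $j$. Choose a $\langle\cdot,\cdot\rangle$-orthonormal basis of $E_j$. Write $\tilde H$ and $\tilde y$ for the restrictions of the form $H$ and the functional $y^\top$ in this basis. Suppose the smallest eigenvalue $\lambda$ of $\tilde H$ is at most $\tau$ at the end. Since $H$ only increases, $0<\lambda\le\tau$ throughout.

In a rewarded round, (5) and (6) give $\tilde y^\top\tilde H^{-1}\tilde y\ge1/(16a\lambda)$. Therefore
$$
\tilde y^\top(\tau I+\tilde H)^{-1}\tilde y\ \ge\ \frac{\lambda}{\tau+\lambda}\,\tilde y^\top\tilde H^{-1}\tilde y\ \ge\ \frac1{16a(\tau+\lambda)}\ \ge\ 1.
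$$
By the matrix determinant lemma, each reward at least doubles $\det(I+\tilde H/\tau)$, however small $\lambda$ is. This determinant starts above $1$, never decreases, and ends at most $(1+\Lambda/\tau)^k$. This contradicts (9).

Finally, $e^{-n_1}+N(0.9)^{n_1}\le\eta/4$ when $C$ is large. ∎

### B.4 Bounding the Design

**Lemma B.5 (Final design).** *Given (10), with probability at least $1-\eta/4$ the walk with design $\pi^*$ satisfies*
$$
\sum_{t\ge0}r_t(v)\le b\|v\|^2\qquad\text{for all }v\in\textstyle\bigcup_jE_j.
$$

*Proof.* By Lemmas B.2(i) and B.3, every $v\in V$ is detected at least $n_2/4$ times, except with probability $|V|(0.9)^{n_2}$.

Call a detection of $v$ *false* if the design of that round has $p_\pi(v)>400a\|v\|^2$. By Lemma B.2(ii), a false detection has conditional probability at most $1/400$ in each round. Their number $F$ satisfies $\mathbb E\,2^{8F}\le(1+255/400)^{n_2}$, so $\Pr(F\ge n_2/8)\le(0.9)^{n_2}$.

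Except with probability $2|V|(0.9)^{n_2}\le\eta/4$, each $v\in V$ therefore has $p_\pi(v)\le400a\|v\|^2$ in at least one eighth of the rounds. Averaging (7) gives $p_{\bar\pi}(v)\le3200a\|v\|^2$ on $V$.

To extend this to $E_j$, let $\kappa=\max_{v\in E_j\setminus0}\sqrt{p_{\bar\pi}(v)}/\|v\|$. Take $v\in E_j$ with $v^\top Hv=1$, and let $v'$ be a nearest point of the net of $E_j$. By (10),
$$
\|v-v'\|\le\tfrac12\Lambda^{-1/2}\le\tfrac12\|v\|.
$$
The triangle inequality for the norm $\sqrt{p_{\bar\pi}}$ gives $\kappa\le\frac32\sqrt{3200a}+\kappa/2$. Thus $\kappa^2\le28800a$.

Since $G_{\pi^*}$ dominates both $G_{\bar\pi}/2$ and $G_{\pi'}/2$, we have $p_{\pi^*}(v)\le57600a\|v\|^2$ on each $E_j$ and $p_{\pi^*}(u)\le2d$ on the support of $\pi^*$. Apply (8). ∎

### B.5 Proof of Theorem 3.1

Condition on the conclusion of Lemma B.5, and fix $v\in E_j$ with $\|v\|=1$. Monotonicity gives $\sum_{s\ge1}r_{sb}(v)\le1$.

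For one walk, let $X=\ell^{-1}\sum_{s=1}^\ell\langle z_{sb},v\rangle^2$. Let $K$ be the covariance matrix of the $\ell$ variables $\langle z_{sb},v\rangle$ given the directions. Put
$$
U=1-\operatorname{tr}K/\ell,\qquad Y=\|K\|_F^2/\ell^2.
$$
Both lie in $[0,1]$. Lemma B.1 gives $\mathbb E(1-K_{ss})=r_{sb}(v)$ and $\mathbb EK_{ss'}^2\le r_{|s-s'|b}(v)$. Hence $\mathbb EU\le1/\ell$ and $\mathbb EY\le3/\ell$.

The eigenvalues of $K/\ell$ lie in $[0,1]$, and $-\log(1-t)\le t+t^2$ for $|t|\le1/2$. For $\lambda=\pm1/4$, it follows that
$$
\mathbb E\bigl[e^{\lambda(X-1)}\mid K\bigr]=e^{-\lambda}\det(I-2\lambda K/\ell)^{-1/2}\le e^{U/4+Y/8}\le1+U/2+Y/4.
$$
So $\mathbb E\,e^{\lambda(X-1)}\le1+5/(4\ell)\le e^{\epsilon/16}$.

Now $|\Phi v|^2$ is the mean of $m$ independent copies of $X$. Markov's inequality gives
$$
\Pr\bigl(\bigl||\Phi v|^2-1\bigr|>\epsilon/2\bigr)\le2e^{-m\epsilon/16}\le\frac{\eta}{2N9^k}.
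$$
Apply this on a $1/4$-net of the $\|\cdot\|$-unit sphere of each $E_j$. These nets are used only in the analysis. The embedding follows, with total failure probability at most $\eta/4+\eta/4+\eta/2$.

By (9), $\log|V|=O(n_1)$, so $n_2=O(n_1)$. Stages 1 and 2 therefore cost $O(dn_1)$ evaluations. Stage 3 costs $m\ell(2b+2d)=O(dm\ell)$. ∎

## C Faithfulness Proof

### C.1 Bounding the Noise

Let $P_S$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $\mathbb R^S$, and put $L=4\log(12d/\eta)$. With probability at least $1-\eta/2$, every set $S$ satisfies
$$
\|(P_{S\cup\mathcal K}-P_{\mathcal K})w\|^2\le|S\setminus\mathcal K|\,L,\qquad
\|(P_{\mathcal K}-P_{S\cap\mathcal K})w\|^2\le|\mathcal K\setminus S|\,L.\tag{11}
$$
Indeed, each of the two families contains at most $d^j$ variables with law $\chi_j^2$, and $\Pr(\chi_j^2>jL)\le(\sqrt2e^{-L/4})^j$. The sum over both families and all $j\ge1$ is below $\eta/2$.

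Assume (11), and put $\theta^*=P_{\mathcal K}x$. Taking $S=\{1,\dots,d\}$ gives $\|x-\theta^*\|\le\sqrt{dL}$.

Let $\theta'\in\mathbb R^S$ with $|S|\le k$, and write $e=\theta'-\theta^*$ and $j=|\mathcal K\setminus S|$. By (4) and the second part of (11),
$$
\|e\|\ge11\sqrt{jL}-\sqrt{jL}=10\sqrt{jL}.\tag{12}
$$
Since $|S\setminus\mathcal K|\le j$, the first part of (11) then gives
$$
\langle x-\theta^*,e\rangle\le\sqrt{jL}\,\|e\|\le\|e\|^2/10.\tag{13}
$$

### C.2 Proof of Theorem 3.3

Given $x$, apply Theorem 3.1 with accuracy $1/5$ and failure probability $\eta/2$ to the spaces $\operatorname{span}(x)+\mathbb R^S$ with $|S|=\min(3k,d)$. Assume that it succeeds.

Let $\theta_0$ minimise $|\Phi(x-\theta')|$ over $k$-sparse $\theta'$. Then $\|x-\theta_0\|\le\sqrt{3/2}\,\|x-\theta^*\|$, so $\|\theta_0-\theta^*\|\le3\sqrt{dL}$. Next choose
$$
\theta_{t+1}\in\operatorname*{arg\,min}_{\theta'\ k\text{-sparse}}\ \bigl\{|\Phi(\theta'-\theta_t)|^2-2\langle x-\theta_t,\theta'\rangle\bigr\}.
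$$
Each step needs only $\Omega(x-\theta_t)$, which costs $2d$ evaluations.

Write $e_t=\theta_t-\theta^*$. Comparing the objective at $\theta_{t+1}$ and at $\theta^*$ gives
$$
|\Phi e_{t+1}|^2\le2\langle x-\theta^*,e_{t+1}\rangle+2e_t^\top(\hat\Omega-\Omega)e_{t+1}.
$$
The vectors $e_t$ and $e_{t+1}$ lie in a common embedded subspace. With (13), this yields
$$
\tfrac45\|e_{t+1}\|^2\le\tfrac15\|e_{t+1}\|^2+\tfrac25\|e_t\|\,\|e_{t+1}\|.
$$
Hence $\|e_{t+1}\|\le\frac23\|e_t\|$. After $\lceil2\log d\rceil$ steps, $\|e_t\|<10\sqrt L$. By (12), the support of $\theta_t$ contains $\mathcal K$, and therefore equals it. ∎

## D Lower Bound Proofs

### D.1 Notation and Setup

The *transcript* of a method consists of its random seed and the answers it receives. In each proof, an evaluation is a linear measurement of a random matrix. Each measurement is fixed once the seed and the earlier answers are known. By induction, a matrix with a density has, given the transcript, that density restricted to the affine space of matrices consistent with the answers.

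Theorems 3.4 and 3.5 use a common family of scores. Split $z=(z^0,z')\in\mathbb R^{d-n}\times\mathbb R^n$, and let $\bar z$ be the mean of the coordinates of $z^0$. For $A\succ0$ and $g\in\mathbb R^n$, put
$$
f_{A,g}(z)=(\bar z+g^\top z')^2+z'^\top Az'+\frac2\gamma\,|z^0-\bar z\mathbf 1|^2,\qquad x=(\mathbf 1,0).
$$
This form is positive definite and $f_{A,g}(x)=1$. For a feature set $S$, let $S'$ be its part among the last $n$ coordinates. Put $\rho(S)=g_{S'}^\top A_{S'S'}^{-1}g_{S'}$.

**Lemma D.1 (Reduction).** *If $S=S'$ and $\rho(S)\ge1/\gamma$, then $R(S)\ge1-\gamma$. If $|S|<d-n$ and $R(S)\ge\gamma$, then $\rho(S)\ge\gamma/2$.*

*Proof.* Write $\rho=\rho(S)$. For the first claim, take $z^0=\mathbf 1$ and $z'=-A_{SS}^{-1}g_S/(1+\rho)$, supported on $S$. The score at this point is $1/(1+\rho)\le\gamma$.

For the second, let $z$ agree with $x$ outside $S$. Some coordinate of $z^0$ equals $1$, so $|z^0-\bar z\mathbf 1|\ge|1-\bar z|$. Also $(g^\top z')^2\le\rho\,z'^\top Az'$. Cauchy–Schwarz applied to
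$$
1=(\bar z+g^\top z')-g^\top z'+(1-\bar z)
$$
gives $1\le(1+\rho+\gamma/2)f_{A,g}(z)$. Hence $R(S)\le\rho+\gamma/2$. ∎

### D.2 Proof of Theorem 3.4

Let $n$ be the largest multiple of $k$ below $d-k$, so that $n\ge d-2k$. The symmetric block-diagonal $n\times n$ matrices with $k\times k$ blocks form a space of dimension $D=n(k+1)/2$. Draw $A$ uniformly from its convex subset $\mathcal B=\{0\prec A\prec I\}$.

For small $\zeta>0$, let $\mathcal S_\zeta$ be the event that $A$ has an eigenvalue outside $(\zeta,1-\zeta)$. Its complement is a copy of $\mathcal B$ scaled by $1-2\zeta$. Therefore
$$
\Pr(\mathcal S_\zeta)=1-(1-2\zeta)^D\le2D\zeta.\tag{14}
$$
All limits below are as $\zeta\to0$, with $d$, $k$, $\gamma$ and $q$ fixed.

Put $g=\zeta^{1/4}\mathbf 1$. Run the method on $f_{A,g}$ and on $f_{I-A,g}$. Then read the entries of $A$ needed to compute $\rho$ for both returned sets. This takes at most $q'=2q+k(k+1)$ linear measurements of $A$. We show that $q'\ge D/3$, and may assume $q'<D$.

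Let $\mathcal E$ be the event that one of the two values of $\rho$ is at least $\gamma/2$. It is determined by the transcript. It forces $A$ or $I-A$ to have an eigenvalue at most $2n\sqrt\zeta/\gamma$, so $\Pr(\mathcal E)=o(1)$ by (14). We bound $\Pr(\mathcal S_\zeta\setminus\mathcal E)$ in two ways.

On $\mathcal S_\zeta$, some block of $A$ or $I-A$ has an eigenvalue at most $\zeta$. Given the spectra of the blocks, its Euclidean unit eigenvector $u$ is uniform on the sphere, up to sign. That block has $\rho\ge(\mathbf 1^\top u)^2\zeta^{-1/2}$, which exceeds $1/\gamma$ with conditional probability $1-o(1)$. By Lemma D.1, the corresponding instance is then $k$-explainable, and success on it implies $\mathcal E$. Thus
$$
\Pr(\mathcal S_\zeta\setminus\mathcal E)\le\bigl(\tfrac13+o(1)\bigr)\,2D\zeta.\tag{15}
$$

Given the transcript, $A$ is uniform on $\mathcal B\cap F$ for an affine space $F$ of dimension at least $D-q'$. Fix $A_0\in\mathcal B\cap F$. The dilation $A\mapsto(A-\zeta A_0)/(1-\zeta)$ preserves $F$ and maps $\{\zeta I\prec A\prec(1-\zeta)I\}$ into $\mathcal B$. Comparing volumes in $F$ shows that $\mathcal S_\zeta$ has conditional probability at least $1-(1-\zeta)^{D-q'}$. Hence
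$$
\Pr(\mathcal S_\zeta\setminus\mathcal E)\ge(1-o(1))(D-q')\zeta.\tag{16}
$$

By (15) and (16), $D-q'\le2D/3$. So $2q+k(k+1)\ge(d-2k)(k+1)/6$, which is the claim. ∎

### D.3 Proof of Theorem 3.5

Put $n=\lfloor d/2\rfloor$, $\sigma^2=\gamma/(5n)$ and $\nu=\gamma\sigma^2/n$. Choose a pair $e^*$ uniformly from the $\binom n2$ pairs. Let $B$ be symmetric with unit diagonal and $B_{e^*}=-1+2n\nu$. Let its remaining entries above the diagonal be independent and uniform on $[-\nu,\nu]$. The matrix of these remaining entries has operator norm at most $n\nu$, so $B\succ0$.

For $t>1$, put
$$
\Delta=\operatorname{diag}(t^{2^1},\dots,t^{2^n}),\qquad A=\Delta B\Delta,\qquad g=\sigma\Delta\mathbf 1.
$$
Then $\rho(S)=\sigma^2\mathbf 1^\top B_{S'S'}^{-1}\mathbf 1$. In particular $\rho(e^*)=1/\gamma$, so the instance is 2-explainable. If $S$ does not contain $e^*$, then $B_{S'S'}\succeq I/2$ and $\rho(S)\le2\gamma/5$. By Lemma D.1, a successful set must contain $e^*$.

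Fix the seed. The evaluation points are now fixed and do not depend on $t$. Up to terms determined by $t$, the answers are at most $q$ fixed linear forms in the off-diagonal entries $A_e$.

Order the pairs $e=\{i,j\}$ by decreasing $2^i+2^j$, noting that these numbers are distinct. Put the forms in reduced row echelon form. The pivot set $\mathcal I$ has size at most $q$ and does not depend on $t$ or $e^*$. Dividing each row by the scale of its pivot shows that the answers are equivalent to
$$
\Bigl(B_e+\sum_{e'\notin\mathcal I}c_{ee'}(t)\,B_{e'}\Bigr)_{e\in\mathcal I},\qquad c_{ee'}(t)=O(1/t).
$$

Suppose $e^*\notin\mathcal I$. Given the entries outside $\mathcal I$, this vector is uniform on a translate of $[-\nu,\nu]^{\mathcal I}$ by $O(1/t)$. As $t\to\infty$, its law converges in total variation to a law that does not depend on $e^*$. Any returned set contains at most $\binom s2$ pairs. Averaging over $e^*$, the limit superior of the success probability is therefore at most $(q+\binom s2)/\binom n2$. The reverse Fatou lemma gives the same bound after averaging over the seed. ∎

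### D.4 Proof of Theorem 3.6

We use three standard facts (Vershynin, 2018, Chapters 4, 5 and 7).

- A symmetric $m\times m$ matrix whose entries on and above the diagonal are independent centred Gaussians of variance at most one has norm at most $C_1\sqrt m$, except with probability $4e^{-m}$.
- By Sudakov's inequality, the expected maximum of the inner products of a standard Gaussian vector with $M$ points at mutual distance at least $1/2$ is at least an absolute constant times $\sqrt{\log M}$.
- If these points have norm at most one, the maximum falls below its mean by $t$ with probability at most $e^{-t^2/2}$.

Put $r=\lfloor\log_2(N/d)\rfloor\ge5\log_2d$ and $m=\lfloor c_1r/\epsilon^2\rfloor$, where $c_1\le1/2$ is a small constant chosen below. If $c$ is small enough in terms of $c_1$, then $100r\le m\le d$.

Choose $h_1,\dots,h_m\in\mathbb F_2^r$ independently and uniformly. For $\alpha\in\mathbb F_2^r$, put $v_\alpha=m^{-1/2}((-1)^{\alpha\cdot h_i})_{i\le m}$. Except with probability $m^42^{-r}+2^{r+1}e^{-m/8}<1$, no nonempty set of at most four $h_i$ sums to zero, and $|v_\alpha^\top v_{\alpha'}|\le1/2$ for all $\alpha\ne\alpha'$. Fix such a choice. Place a copy of these vectors in each of $\lfloor d/m\rfloor$ disjoint coordinate blocks. The resulting set $V$ has at most $N$ elements.

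Let $\mathcal H$ be the space of symmetric matrices with zero diagonal that are supported on these diagonal blocks, with the Frobenius inner product. Its dimension is $D=\lfloor d/m\rfloor\binom m2\ge dm/8$. Let $X_v\in\mathcal H$ be $vv^\top$ with its diagonal removed. These matrices have norm at most one and mutual distances at least one. The signs of $v_\alpha$ are four-wise independent for uniform $\alpha$, so
$$
\frac1{|V|}\sum_{v\in V}\langle X_v,M\rangle_F^2\le\frac{\|M\|_F^2}D\qquad(M\in\mathcal H).\tag{17}
$$

Let $W$ be a standard Gaussian element of $\mathcal H$, and put $\Omega=I+W/(2C_1\sqrt m)$. For large $d$, we have $\frac12I\preceq\Omega\preceq\frac32I$ with probability at least $0.99$.

Suppose that a method with the stated accuracy uses at most $D/100$ evaluations. Let $W'$ be a conditionally independent copy of $W$ given the transcript. With probability at least $1/4$, both matrices satisfy the spectral bounds and the estimates are correct for both. On that event,
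$$
\max_{v\in V}|\langle W-W',X_v\rangle_F|\le6C_1\epsilon\sqrt m\le6C_1\sqrt{c_1r}.\tag{18}
$$

Given the transcript, $(W-W')/\sqrt2$ is standard Gaussian on $\mathcal L^\perp$, where $\mathcal L\subseteq\mathcal H$ is the span of the measurements. By (17), the mean squared norm of the projections of the $X_v$ onto $\mathcal L$ is at most $1/100$. At least half of these projections therefore have norm at most $1/7$. The projections of the same $X_v$ onto $\mathcal L^\perp$ form at least $2^{r-1}$ points at mutual distance at least $1/2$.

By Sudakov's inequality and concentration, the left side of (18) is at least $c_2\sqrt r$ with probability at least $0.9$, where $c_2>0$ is absolute. This is a contradiction once $6C_1\sqrt{c_1}<c_2$. The method therefore needs more than $D/100\ge c\,d\epsilon^{-2}\log N$ evaluations. ∎
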